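# The Sample Complexity of Discovering Conditionally Salient Features in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional feature selection asks which of $d$ features affect a response near a given point of the feature space. Gimenez & Zou (2019) control the corresponding false discovery rate (FDR) by running knockoffs on the samples in a sup-norm ball of radius $r$. In high dimension this ball is typically empty unless the sample size is exponential in $d$. We show that no data in the ball are needed. When the local FDR is averaged over the population, polylogarithmically many samples suffice, with no sparsity or smoothness assumption on the response. The features may be Gaussian with any correlation matrix, or any coordinatewise Lipschitz function of a Gaussian vector. We also prove a matching lower bound: as $d\to\infty$ and then $\delta\to0$, localizing effects of size $\delta$ takes $(\log d)^{(2+o(1))\log(1/\delta)/r^2}$ samples.

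## 1. Introduction

Let $X=(X_1,\dots,X_d)$ be a vector of features and $Y$ a response. The knockoff procedure finds features relevant to $Y$ while controlling the FDR. Its model-X version requires the distribution of $X$, but no model for $Y|X$ (Barber & Candès, 2015; Candès et al., 2018). Its discoveries concern the population as a whole. In applications relevance is often local: the expression of a gene may affect a phenotype only in patients for whom some pathway is active.

Gimenez & Zou (2019) formalized this as *conditional* feature selection. Their procedure returns a set $\hat S(x)$ at a point $x$, and a selection is false if the feature is irrelevant throughout the sup-norm ball of radius $r$ around $x$. Only observations in that ball are used, and the authors expect power to be limited by how many there are. For independent Gaussian features the ball has exponentially small mass.

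Later methods control errors over subgroups chosen from the data (Gablenz et al., 2024; Gui et al., 2026). A discovery then asserts that an effect exists somewhere in the subgroup, which may be far from most of its members. Individual statements have been obtained for a single treatment (Duan et al., 2024), and under smoothness assumptions at nonparametric rates (Reeve et al., 2023). These works leave open whether model-free selection at a fixed radius is feasible in high dimension.

**Our Contributions.** We show that it is feasible for almost all individuals, and we determine its cost (Theorem 3.1). There are three parts.

1. We give a knockoff-based algorithm that controls the population average of the local FDR at every sample size and for every law of $Y|X$. It has high power once $n$ exceeds a constant times a power of $\log d$.
2. We prove the concentration theorem behind it. Any 1-Lipschitz function of $X$ for the sup norm can be described with $O((\log d)^k)$ bits, up to a residual with Gaussian tails of variance $1/(k+1)$ outside an event of arbitrarily small probability.
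3. We prove that the resulting exponent is optimal, including its leading constant.

The closest geometric result is due to Austin (2016), building on Friedgut (1998); see also Dinur et al. (2008). For suitable *product* measures, Austin shows that sup-norm Lipschitz functions are close to functions of boundedly many coordinates, and deduces a similar statement for pairs of separated sets. We use his passage from functions to sets, but we need arbitrary correlations and sharp tails. For functions that are Lipschitz in the Euclidean norm, the metric entropy grows like a power of $d$ (Bizeul & Klartag, 2025), so the sup norm matters.

## 2. Local Null Features and Population False Discovery Rate

**Preliminaries.** We observe $n$ i.i.d. copies of $(X,Y)$. The law $\mu$ of $X$ is known, and $X^0\sim\mu$ denotes a new individual, independent of the data. We write $B(x,r)$ for the open sup-norm ball, and $A^r=\bigcup_{x\in A}B(x,r)$. The Euclidean norm is $|\cdot|$, the $L^2$ norm is $\|\cdot\|$, the standard Gaussian measure is $\gamma$, and $\zeta$ is a standard normal variable. Versions of all conditional laws are fixed. Throughout, $0<r\le1$ and $0<q,\delta<1/2$.

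**Local Null Features.** Following Gimenez & Zou (2019), let $j\in\mathcal H_0^0(x)$ if $X_j$ and $Y$ are independent given $X_{-j}=x_{-j}$, and set
$$\mathcal H_0^r(x)=\bigcap_{z\in B(x,r)}\mathcal H_0^0(z),\qquad \mathrm{FDP}^r(x)=\frac{|\hat S(x)\cap\mathcal H_0^r(x)|}{1\vee|\hat S(x)|}.$$
Let $N_j=\{x:j\in\mathcal H_0^r(x)\}$, and let $\mathcal H_1$ be the set of global non-nulls. Our error criterion is the local FDR of a new individual:
$$\mathbb E[\mathrm{FDP}^r(X^0)]\le q.\tag{1}$$
This is one answer to their call for an objective that combines selections across the feature space.

**Salient Features.** Let $\tilde X_j$ be a knockoff of $X_j$. We only need it to be independent of $Y$ given $X$, and exchangeable with $X_j$ given $X_{-j}$. Let $X^{(j)}$ be $X$ with $X_j$ replaced by $\tilde X_j$.

The analyst chooses importance scores $T_j(x,y)\in[0,1]$ independently of the data. They may come from a model trained elsewhere, or be as simple as $\mathbf 1\{x_jy>0\}$. Define
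$$W_j=T_j(X,Y)-T_j(X^{(j)},Y),\qquad \varphi_j(x)=\mathbb E[W_j\mid X_{-j}=x_{-j}]\in[-1,1].$$
By exchangeability, $\varphi_j(x)=0$ for almost every $x$ with $j\in\mathcal H_0^0(x)$.

**Definition 2.1.** Feature $j$ is *$\delta$-salient* at $x$ if $\varphi_j(x)\ge\delta$ and $\varphi_j\ge0$ on $B(x,r)$. We denote the set of such $x$ by $R_j$.

Our power criterion is that the average non-null feature be missed on at most a fraction $q$ of the population:
$$\mathbb E\,\#\{j: X^0\in R_j,\ j\notin\hat S(X^0)\}\le q\,|\mathcal H_1|.\tag{2}$$
Nothing is assumed about the shapes of $N_j$ and $R_j$, or about the size of $\mathcal H_1$.

**Definition 2.2.** The law $\mu$ is *Gaussian-driven* if $X=\Psi(Z)$, where $Z\sim N(0,I_m)$ for some $m$ and every coordinate $\Psi_j:\mathbb R^m\to\mathbb R$ is 1-Lipschitz.

Examples are all Gaussian vectors with variances at most one, all Gaussian copulas with uniform marginals, and all 1-strongly log-concave laws (Caffarelli, 2000).

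**Definition 2.3.** Let $n^*(d)$ be the least $n\ge1$ with the following property. For every Gaussian-driven law on $\mathbb R^d$ and every choice of knockoffs and scores, some procedure satisfies (1) and (2) for *all* laws of $Y|X$.

## 3. Controlling Local FDR Through Knockoffs with Separating Families

We first state the main result. We then present the algorithm that attains it and the lower bound that matches it.

### 3.1 The Sample Complexity

**Theorem 3.1.** Let $\kappa_-$ and $\kappa_+$ be the lower and upper limits of $\log n^*(d)/\log\log d$ as $d\to\infty$. There is a constant $c_q$, depending only on $q$, such that for all $r$ and $\delta$,
$$\sqrt{2\log(1/\delta)}-c_q\ \le\ r\sqrt{\kappa_-}\ \le\ r\sqrt{\kappa_+}\ \le\ \sqrt{2\log(1/\delta)}+c_q .$$

**Why the assumptions are needed.** Polylogarithmic sample size is impossible if we demand control at a prescribed point, or if we allow all feature distributions.

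**Proposition 3.2.**

(i) Let $X\sim N(0,I_d)$ and fix $x$. If $\mathbb E[\mathrm{FDP}^r(x)]\le q$ for all laws of $Y|X$, then for all such laws
$$\mathbb P(\hat S(x)\ne\emptyset)\le q+nd\,\mathbb P(|\zeta|\le r)^{d-1}.$$

(ii) Let $X$ have $d\ge2$ independent standard exponential coordinates, and let $\delta\le1/4$. There are scores and a response with $\mathcal H_1=\{1\}$ and $R_1=\mathbb R^d$ under which every procedure that always satisfies (1) has
$$\mathbb P(1\in\hat S(X^0))\le 3q+4\delta e^{2r}+n^2/d.$$

We prove this in Appendix A.6.

### 3.2 Knockoffs with a Separating Family

Although each ball is empty, the union of the balls around a set of substantial mass is not. The signal $\varphi_j$ vanishes on $N_j^r$, so we could detect this set if we knew where to look. We therefore want a short list of candidates.

**Definition 3.3.** A finite family $\mathcal C$ of Borel sets containing $\emptyset$ and $\mathbb R^d$ is *$(r,\varepsilon,a)$-separating* if every Borel set $A$ has some $C\in\mathcal C$ with
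$$\mu(A\setminus C)\le\varepsilon,\qquad\mu(C\setminus A^r)\le a.$$

Write $W_{ij}$ and $X_{i,-j}$ for the values of $W_j$ and $X_{-j}$ in the $i$th sample. The statistic
$$\hat w_j(A)=\frac1n\sum_{i=1}^nW_{ij}\,\mathbb P(X\in A\mid X_{-j}=X_{i,-j})$$
is computable from $\mu$ and is unbiased for $\int_A\varphi_j\,d\mu$.

> **Algorithm 1: Conditional Feature Selection by Removing Quiet Sets**
>
> **Input:** data, knockoffs, scores, and an $(r,\varepsilon,a)$-separating family $\mathcal C$.
>
> 1. Set $\tau=\sqrt{2\log(2d|\mathcal C|^2/\varepsilon)/n}$. Call $C\in\mathcal C$ *quiet for $j$* if $\hat w_j(C\cap C')\le a+\tau$ for all $C'\in\mathcal C$.
> 2. For each $j$, start from $S_j=\mathbb R^d$. While some $C$ quiet for $j$ has $\mu(S_j\cap C)>\varepsilon$, replace $S_j$ by $S_j\setminus C$.
> 3. Set $J=\{j:\mu(S_j)>\varepsilon\}$.
>
> **Return:** $\hat S(x)=\{j\in J:x\in S_j\}$ if this set has at least $\sqrt\varepsilon\,|J|$ elements, and $\hat S(x)=\emptyset$ otherwise.

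**Theorem 3.4.** Run Algorithm 1 with $\varepsilon=(q/5)^2$ and $a=\delta\varepsilon^2/4$. The following hold for every law of $Y|X$.

(i) For every $n$, criterion (1) holds. With probability at least $1-\varepsilon$, we have $\mu(S_j\cap N_j)\le2\varepsilon$ for all $j$.

(ii) If $n\ge2a^{-2}\log(2d|\mathcal C|^2/\varepsilon)$, criterion (2) holds. On the same event, $\mu(R_j\setminus S_j)\le2\varepsilon$ for all $j$.

The proof is in Appendix A.1. The algorithm is useful because small separating families exist.

**Theorem 3.5.** Let $\varepsilon,a\in(0,1)$, and let $k\ge1$ be an integer with
$$r\sqrt{k+1}\ \ge\ \sqrt{2\log(5/\varepsilon)}+\sqrt{2\log(5/a)}.\tag{3}$$
Every Gaussian-driven law on $\mathbb R^d$ has an $(r,\varepsilon,a)$-separating family with $\log|\mathcal C|\le K(\log2d)^k$, where $K$ depends only on $k,\varepsilon,a$.

Section 4 develops the tools for this theorem.

### 3.3 A Matching Lower Bound

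The exponent cannot be lowered, even when a single feature has the same effect in every individual.

**Theorem 3.6.** Let $k\ge1$ be an integer, $r'>r$, $t>r'\sqrt k$, and $4\delta<\mathbb P(|\zeta|>t)$. For large $d$ there are a nondegenerate Gaussian law with unit variances, knockoffs, scores, and a response with $\mathcal H_1=\{1\}$ and $R_1=\mathbb R^d$, with the following property. If $n=o((\log d)^k)$, every procedure that always satisfies (1) has, under this response,
$$\mathbb P(1\in\hat S(X^0))\le q+\mathbb P(|\zeta|>t-r'\sqrt k)+o(1).$$

We prove this in Appendix A.5.

*Proof of Theorem 3.1.* Take $\varepsilon,a$ as in Theorem 3.4, and the least $k\ge1$ satisfying (3). Theorems 3.4 and 3.5 give $n^*(d)=O((\log d)^k)$. By minimality and $r\le1$, the number $r\sqrt k$ is at most the right side of (3). This is at most $\sqrt{2\log(1/\delta)}+c_q$.

For the lower bound, choose $t_q>0$ with $\mathbb P(|\zeta|>t_q)<1-2q$, and set $t=\sqrt{2\log(1/\delta)}-3$. We may assume $t>t_q+1$, since otherwise the claim is trivial for $c_q\ge t_q+4$. Then
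$$\mathbb P(|\zeta|>t)\ge\sqrt{2/\pi}\,e^{-(t+1)^2/2}>4\delta.$$
Let $k\ge1$ be the largest integer with $r\sqrt k<t-t_q$. Theorem 3.6, with $r'$ close to $r$, shows that (1) and (2) are incompatible when $n=o((\log d)^k)$. Hence $r\sqrt{\kappa_-}\ge r\sqrt k\ge t-t_q-1$. ∎

## 4. Theoretical Analysis of Separating Families

Call $F:\mathbb R^d\to\mathbb R$ *sup-Lipschitz* if $|F(x)-F(x')|\le\max_j|x_j-x_j'|$. Theorem 3.5 follows by applying the next result to the distance from a set. We say that a random variable $h$ is *$(k,\varepsilon)$-small* if
$$\mathbb P(|h|\ge t)\le2e^{-(k+1)t^2/2}+\varepsilon\qquad\text{for all }t>0.$$

**Theorem 4.1.** For every $k\ge1$ and $\varepsilon>0$ there is a $K$ with the following property. For every $\Psi$ as in Definition 2.2, there is a set $\mathcal G$ of functions on $\mathbb R^m$ with $\log|\mathcal G|\le K(\log2d)^k$. For every sup-Lipschitz $F$ with $|\mathbb EF(X)|\le1$, some $g\in\mathcal G$ makes $F(X)-g(Z)$ a $(k,\varepsilon)$-small variable.

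Classical Gaussian concentration corresponds to $k=0$ and constant $g$. The shape of the tail is essential. A variance bound of $1/(k+1)$ would only give an exponent polynomial in $1/\delta$ in Theorem 3.1.

**Contractions.** Let $\mathcal W_\ell\subset L^2(\gamma)$ be the $\ell$th Wiener chaos on $\mathbb R^m$, spanned by the Hermite polynomials of total degree $\ell$. For $U\in\mathcal W_b$ and $V\in\mathcal W_\ell$, the Wick product $U\diamond V$ is the projection of $UV$ on $\mathcal W_{b+\ell}$. Hypercontractivity gives $\|UV\|\le3^{(b+\ell)/2}\|U\|\|V\|$. We refer to Nourdin & Peccati (2012) for these facts.

**Definition 4.2.** For $f\in L^2(\gamma)$, $U\in\mathcal W_b$ and $\ell\ge1$, the *contraction* $P_\ell(f,U)\in\mathcal W_\ell$ is defined by
$$\mathbb E[P_\ell(f,U)\,V]=\mathbb E[f\,(U\diamond V)]\qquad\text{for all }V\in\mathcal W_\ell .$$

For $U=1$ this is the degree-$\ell$ part of $f$. Other choices of $U$ extract degree-$\ell$ factors from the higher-degree parts. The next two propositions show that low-degree contractions are cheap to describe, and that boundedly many of them explain $f$ up to a small residual.

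**Proposition 4.3.** Fix $\ell\ge1$, $b\ge0$ and $\varepsilon>0$. For every $\Psi$ as in Definition 2.2, the set
$$\mathcal P_\ell(\Psi)=\{P_\ell(F\circ\Psi,U):F\text{ sup-Lipschitz},\ U\in\mathcal W_b,\ \|U\|\le1\}$$
has an $\varepsilon$-net in $L^2(\gamma)$ of log-size at most $K(\log2d)^\ell$, where $K$ depends only on $\ell,b,\varepsilon$.

**Proposition 4.4.** For every $k\ge1$ and $\varepsilon>0$ there is a $K$ such that the following holds in every dimension $m$. If $f:\mathbb R^m\to\mathbb R$ is 1-Lipschitz and $|\mathbb Ef|\le1$, then $f-Q(p_1,\dots,p_s)$ is $(k,\varepsilon)$-small for some choice of:

- $s\le K$ contractions $p_i=P_{\ell_i}(f,U_i)$, with $\ell_i\le k$, $\|U_i\|\le1$ and $\deg U_i\le K$;
- a polynomial $Q$ whose degree and coefficients are bounded by $K$.

The proof of Proposition 4.3 (Appendix A.2) starts from the Gaussian width of the set of gradients, a complexity measure used by Eldan (2018). It then iterates a random projection in the manner of Johnson & Lindenstrauss (1984).

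The proof of Proposition 4.4 (Appendix A.3) decomposes Gaussian polynomials into asymptotically independent normal factors. That decomposition is known in several forms (Kane, 2017; De & Servedio, 2014; Herry et al., 2024), and we rederive the version we need. We then show that the low-degree factors are generated by contractions, and that $f$ is $(k+1)^{-1/2}$-Lipschitz in all the remaining factors jointly.

Appendix A.4 deduces Theorems 4.1 and 3.5.

## 5. Discussion

For a typical individual, conditional feature selection does not require nearby observations. Knowledge of the feature distribution, which knockoffs already assume, reduces the cost from exponential to polylogarithmic in $d$. The necessary exponent is $(2+o(1))\log(1/\delta)/r^2$.

These results concern sample size only. Algorithm 1 searches $\mathcal C$ exhaustively, and the constant in Proposition 4.4 comes from a compactness argument and is not explicit. As with other knockoff methods, power depends on the chosen scores. Discrete features such as genotypes are not Gaussian-driven. Finding an efficient procedure with moderate constants is the natural next step.

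## A. Proofs

Constants $K$ may change from line to line. They never depend on $d$, $m$ or $\Psi$.

### A.1 Proof of Theorem 3.4

By Hoeffding's inequality, with probability at least $1-\varepsilon$,
$$\Big|\hat w_j(C\cap C')-\int_{C\cap C'}\varphi_j\,d\mu\Big|\le\tau\qquad\text{for all }j\text{ and all }C,C'\in\mathcal C.$$
We work on this event.

(i) Let $C$ be the set that Definition 3.3 assigns to $N_j$. Since $\varphi_j=0$ almost everywhere on $N_j^r$, its integral over any subset of $C$ is at most $a$. Thus $C$ is quiet, and at termination $\mu(S_j\cap C)\le\varepsilon$. Hence $\mu(S_j\cap N_j)\le2\varepsilon$.

Every nonempty $\hat S(x)$ has at least $\sqrt\varepsilon|J|$ elements. Therefore $\int\mathrm{FDP}^r\,d\mu\le2\sqrt\varepsilon$. Including the exceptional event, the left side of (1) is at most $2\sqrt\varepsilon+\varepsilon\le q$.

(ii) Now $\tau\le a$. Let $C'$ be the set assigned to $R_j$. Since $\varphi_j\ge0$ on $R_j^r$, every quiet $C$ satisfies
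$$\delta\,\mu(C\cap C'\cap R_j)-a\le\int_{C\cap C'}\varphi_j\,d\mu\le a+2\tau\le3a.$$
So $\mu(C\cap C'\cap R_j)\le\varepsilon^2$. At most $1/\varepsilon$ sets are removed, and $\mu(R_j\setminus C')\le\varepsilon$. Hence $\mu(R_j\setminus S_j)\le2\varepsilon$.

If $j\notin\mathcal H_1$, then $\mu(R_j)=0$ and $\mathbb R^d$ is quiet. Thus $J\subset\mathcal H_1$. Step 3 loses mass at most $\varepsilon$ for each non-null feature, and the return step loses at most $\sqrt\varepsilon|\mathcal H_1|$ features at each point. Including the exceptional event, the left side of (2) is at most $(4\varepsilon+\sqrt\varepsilon)|\mathcal H_1|\le q|\mathcal H_1|$. ∎

### A.2 Proof of Proposition 4.3

We use induction on $\ell$, for all $\Psi$ and $\varepsilon$ at once. The function $f=F\circ\Psi$ is 1-Lipschitz. Constants do not affect contractions, so we may assume $\mathbb Ef=0$, which gives $\|f\|\le1$. Write $P_\ell=P_\ell(f,U)$.

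**Step 1: the case $\ell=1$.** We have $U\diamond\langle v,\cdot\rangle=U\langle v,\cdot\rangle-\partial_vU$. Integration by parts therefore gives $P_1(x)=\langle\mathbb E[U\nabla f],x\rangle$. These coefficient vectors lie in the unit ball. At almost every $z$, for all $v$,
$$|\langle\nabla f(z),v\rangle|\le\max_j|\langle\nabla\Psi_j(z),v\rangle|.$$
Taking $v\sim\gamma$ and applying Cauchy–Schwarz,
$$\mathbb E_v\sup_{F,U}\langle\mathbb E[U\nabla f],v\rangle\le\Big(\mathbb E\max_j\langle\nabla\Psi_j(Z),v\rangle^2\Big)^{1/2}\le2\sqrt{\log2d}.$$
By Sudakov's inequality, a set of Gaussian width $w$ has an $\varepsilon$-net of log-size $O(w^2/\varepsilon^2)$ (Ledoux & Talagrand, 1991). This proves the case $\ell=1$.

**Step 2: derivatives of $P_\ell$ are approximate combinations of lower contractions.** Let $\ell\ge2$. For $0\le\eta<1$ and $\sigma=\sqrt{1-\eta^2}$, put $f_{\eta,y}(z)=f(\sigma z+\eta y)$. We claim that, for $i\ge1$ and in $L^2(\gamma\otimes\gamma)$,
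$$\sigma^{-(b+i)}P_i(f_{\eta,y},U)(x)=\sum_{l\ge0}\eta^lP_{i,l}(x,y).\tag{4}$$
Here $P_{i,l}$ does not depend on $\eta$, lies in the $l$th chaos in $y$, and satisfies
$$P_{1,\ell-1}(x,y)=\langle\nabla P_\ell(y),x\rangle,\qquad P_{\ell-1,1}(x,y)=\langle\nabla P_\ell(x),y\rangle.\tag{5}$$

Chaos by chaos, these are identities between bounded linear maps of $f\in L^2(\gamma)$. It suffices to check them on the exponentials $e_\theta(z)=e^{\langle\theta,z\rangle-|\theta|^2/2}$, whose span is dense. Write $e_\theta=\sum_lh_l(\theta,\cdot)$ for the chaos expansion, and $u(\theta)=\mathbb E[Ue_\theta]$. These are homogeneous in $\theta$, of degrees $l$ and $b$. We have
$$P_i(e_\theta,U)=u(\theta)h_i(\theta,\cdot),\qquad e_\theta(\sigma z+\eta y)=e_{\sigma\theta}(z)e_{\eta\theta}(y).$$
So (4) holds with $P_{i,l}=u(\theta)h_i(\theta,x)h_l(\theta,y)$. Then (5) follows from $\nabla h_{l+1}=\theta h_l$.

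Taking $\eta=2^{-1/2}$ in (4) and using orthogonality gives $\|P_{i,l}\|\le K2^{l/2}$. A difference quotient at $\eta=0$ therefore approximates any fixed $P_{i,l}$, to any prescribed accuracy, by a combination of $l+1$ values of the left side of (4). The nodes and coefficients depend only on $b,i,l$ and the accuracy.

Now $f_{\eta,y}=F\circ\Psi_{\eta,y}$, where $\Psi_{\eta,y}(z)=\Psi(\sigma z+\eta y)$ again has 1-Lipschitz coordinates. Apply the induction hypothesis to these maps, with $i=1$ and with $i=\ell-1$. By (5), we obtain finite sets, not depending on $F$ or $U$, with the following properties for every $P\in\mathcal P_\ell(\Psi)$.

(a) For each $y$, a set $\mathcal A_y\subset\mathbb R^m$ has $\log|\mathcal A_y|\le K\log2d$ and vectors of norm at most a constant $\rho\ge\varepsilon$. Moreover, $\mathbb E_y\operatorname{dist}(\nabla P(y),\mathcal A_y)^2\le\varepsilon^2$.

(b) For each $v$, a set $\mathcal B_v\subset L^2(\gamma)$ has $\log|\mathcal B_v|\le K(\log2d)^{\ell-1}$. Moreover, $\mathbb E_v\operatorname{dist}(\langle\nabla P,v\rangle,\mathcal B_v)^2\le\varepsilon^2$.

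Below we use these sets for only finitely many $P$, so they can be chosen measurably by greedy selection.

**Step 3: a few directional derivatives determine $P$.** Let $\mathcal P'\subset\mathcal P_\ell(\Psi)$ be finite, with pairwise distances greater than $27\varepsilon$. Let $a_P(y)\in\mathcal A_y$ be a nearest point to $\nabla P(y)$.

Draw independent $v_1,\dots,v_s\sim\gamma$ and put $|x|_v^2=s^{-1}\sum_i\langle x,v_i\rangle^2$. Call $y$ *bad* if $|a-a'|>2|a-a'|_v$ for some $a,a'\in\mathcal A_y$. Since $\mathbb P(\chi_s^2<s/4)\le e^{-s/4}$, some $s\le K\log2d$ gives $\mathbb E\,\gamma(\text{bad})\le\varepsilon^2/\rho^2$. For each $P$, the quantity
$$\mathbb E_y|\nabla P(y)-a_P(y)|_v^2+\frac1s\sum_i\operatorname{dist}(\langle\nabla P,v_i\rangle,\mathcal B_{v_i})^2+\rho^2\gamma(\text{bad})$$
then has mean at most $3\varepsilon^2$. Fix $v_1,\dots,v_s$ so that it is at most $6\varepsilon^2$ for at least half of $\mathcal P'$.

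Suppose that two members $P,P'$ of this half have the same nearest point in every $\mathcal B_{v_i}$. Then $|\nabla P-\nabla P'|_v$ has $L^2$ norm at most $2\sqrt6\,\varepsilon$, so $|a_P-a_{P'}|_v$ has norm at most $4\sqrt6\,\varepsilon$. Treating good and bad $y$ separately gives $\|a_P-a_{P'}\|\le10\sqrt6\,\varepsilon$. Therefore
$$\|P-P'\|\le\|\nabla P-\nabla P'\|\le(10\sqrt6+2)\varepsilon<27\varepsilon,$$
and $P=P'$. It follows that
$$|\mathcal P'|\le2\prod_i|\mathcal B_{v_i}|\le\exp\big(K(\log2d)^\ell\big).$$
A maximal separated set is a net, and rescaling $\varepsilon$ completes the induction. ∎

### A.3 Proof of Proposition 4.4

We will use a stability property. If $h$ is $(k,\varepsilon)$-small and $h'$ is close enough to $h$ in $L^2$ or in law, depending only on $k$ and $\varepsilon$, then $h'$ is $(k,2\varepsilon)$-small. This holds because the tail bound is uniformly continuous in $t$ and exceeds one near $t=0$.

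Suppose the proposition fails. For each integer $\nu$, choose a function $f_\nu$ on $\mathbb R^{m_\nu}$ for which $K=\nu$ does not suffice. Take all limits along a fixed nonprincipal ultrafilter. Let $\mathbb H$ be the Hilbert ultraproduct of the spaces $L^2(\gamma_{m_\nu})$. Its elements are bounded sequences modulo null sequences, with inner product $\lim\mathbb E[h_\nu h'_\nu]$.

Let $\mathbb W_\ell\subset\mathbb H$ consist of the sequences in the $\ell$th chaos. By hypercontractivity, products, Wick products and $\Gamma(G,G')=\langle\nabla G,\nabla G'\rangle$ are well defined and continuous on elements of bounded degree. Since $\mathbb E|\nabla f_\nu|^2\le1$, the part of $f_\nu$ above degree $\ell$ has squared norm at most $1/\ell$. So $f=(f_\nu)$ lies in the closed span of the $\mathbb W_\ell$.

**Step 1: primitive elements are Gaussian.** For $\ell\ge1$, call $G\in\mathbb W_\ell$ *primitive* if it is orthogonal to all Wick products of two factors of positive degree.

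Represent $G_\nu$ by its symmetric coefficient tensor $T_\nu$. Wick products correspond to symmetrized tensor products. Thus, for a primitive $G$ and $1\le s<\ell$, the operator norm of $T_\nu$, viewed as a matrix with $s$ indices against $\ell-s$, tends to zero.

Let $G'\in\mathbb W_{\ell'}$ with $1\le\ell'\le\ell$. By the product formula, $\Gamma(G_\nu,G'_\nu)$ is a fixed linear combination of the chaos elements obtained by contracting the two tensors over $s$ indices, for $1\le s\le\ell'$. Every term with $s<\ell$ tends to zero. Only a constant can survive, and integration by parts identifies it:
$$\Gamma(G,G')=\ell\,\langle G,G'\rangle.\tag{6}$$

Let $G=(G_1,\dots,G_M)$ be orthonormal primitives of degrees $\ell_1,\dots,\ell_M$. For any polynomial $A$, equation (6) gives
$$\mathbb E[G_aA(G)]=\ell_a^{-1}\mathbb E\,\Gamma(G_a,A(G))=\mathbb E[\partial_aA(G)].$$
So $G$ has the moments of $N(0,I_M)$. Its representatives converge in law to this distribution, and $A\mapsto A(G)$ extends to an isometry from $L^2(\gamma_M)$ into $\mathbb H$.

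**Step 2: primitives generate every chaos.** Choose an orthonormal basis of the primitives of each degree, and let $(G_a)$ be the union of these bases. For a finitely supported multi-index $\alpha$, let $H_\alpha$ be the corresponding product of monic Hermite polynomials in the $G_a$. Give it weight $\sum_a\alpha_a\ell_a$. By Step 1 the $H_\alpha$ are orthogonal.

We show by induction that those of weight $\ell$ form a basis of $\mathbb W_\ell$. Each has degree at most $\ell$ and is orthogonal to those of smaller weight, so it lies in $\mathbb W_\ell$. Comparing top terms gives
$$H_\alpha\diamond H_\beta=H_{\alpha+\beta}.\tag{7}$$
By (7) and continuity, their closed span contains all degree-$\ell$ Wick products of lower-degree factors. It also contains the primitives, so it is all of $\mathbb W_\ell$.

**Step 3: contractions recover the low-degree primitives of $f$.** Let $\mathbb V_\ell$ be the closed span of the primitive parts of all $P_\ell(f,U)$, with $U\in\bigcup_b\mathbb W_b$. Choose the basis so that each $G_a$ either belongs to $\mathbb V_{\ell_a}$ or is orthogonal to it. Call $G_a$ *active* in the first case.

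If $G_a$ is inactive, (7) gives, for every $\alpha$,
$$\langle f,H_{\alpha+e_a}\rangle=\langle P_{\ell_a}(f,H_\alpha),G_a\rangle=0.$$
So the expansion of $f$ involves only active primitives. The same holds for each $P_\ell(f,U)$, because $\langle P_\ell(f,U),H_\beta\rangle=\langle f,U\diamond H_\beta\rangle$.

Hence $P_\ell(f,U)$ differs from its primitive part by a limit of weight-$\ell$ polynomials in active primitives of degree below $\ell$. By induction on $\ell\le k$, every active primitive of degree $\ell$ is a limit, inside $\mathbb W_0\oplus\dots\oplus\mathbb W_\ell$, of polynomials in contractions of degree at most $k$. By continuity of products, every polynomial in these primitives is also a limit of polynomials in such contractions.

**Step 4: concentration in the other primitives.** Fix $\varepsilon'>0$. Choose active primitives $G=(G_1,\dots,G_M)$ so that the projection $\Phi(G)$ of $f$ on the functions of $G$ satisfies $\|f-\Phi(G)\|\le\varepsilon'$. Here $\Phi\in L^2(\gamma_M)$. We claim that
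$$\sum_a\ell_a(\partial_a\Phi)^2\le1\quad\text{almost everywhere.}\tag{8}$$

For a vector field $w$, write $\nabla^*w(z)=\langle z,w(z)\rangle-\operatorname{div}w(z)$. Given a polynomial vector field $A$ on $\mathbb R^M$, set
$$w_\nu=\sum_a\ell_a^{-1}A_a(G_\nu)\nabla G_{a,\nu}.$$
By (6) and $\nabla^*\nabla G_a=\ell_aG_a$, we have in $\mathbb H$
$$\nabla^*w=(\nabla^*A)(G),\qquad |w|^2=\sum_aA_a(G)^2/\ell_a.$$
Since $|\nabla f_\nu|\le1$,
$$\mathbb E_{\gamma_M}[\Phi\,\nabla^*A]=\lim\mathbb E\langle\nabla f_\nu,w_\nu\rangle\le\lim\mathbb E|w_\nu|=\mathbb E_{\gamma_M}\Big(\sum_aA_a^2/\ell_a\Big)^{1/2}.$$
The last equality uses convergence in law and bounded moments. Polynomials are dense in the Sobolev space $W^{1,2}(\gamma_M)$, so the inequality extends to smooth compactly supported $A$. By $L^1$–$L^\infty$ duality, $\Phi$ has a weak gradient satisfying (8).

By (8), $\Phi$ is $(k+1)^{-1/2}$-Lipschitz jointly in the coordinates with $\ell_a>k$. Let $\Phi_0$ be its average over those coordinates. Gaussian concentration gives
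$$\gamma_M(|\Phi-\Phi_0|\ge t)\le2e^{-(k+1)t^2/2}.$$

Approximate $\Phi$ and $\Phi_0$ within $\varepsilon'$ by polynomials $\Phi'$ and $\Phi_0'$, the latter in the low-degree coordinates only. By Step 3, $\Phi_0'(G)$ is within $\varepsilon'$ of a fixed polynomial $Q(p_1,\dots,p_s)$ in contractions of degree at most $k$. After rescaling, their multipliers $U_i$ have representatives of norm at most one.

Thus $f-Q(p)$ is within $3\varepsilon'$ of $(\Phi'-\Phi_0')(G)$. The representatives of the latter converge in law to a variable within $2\varepsilon'$ of $\Phi-\Phi_0$. For small $\varepsilon'$, stability shows that $f_\nu-Q(p_\nu)$ is $(k,\varepsilon)$-small for infinitely many $\nu$, with one fixed $K$. This contradicts the choice of $f_\nu$. ∎

### A.4 Proofs of Theorems 4.1 and 3.5

Apply Proposition 4.4, with tolerance $\varepsilon/2$, to $f=F\circ\Psi$. The contractions $p_i$ have bounded degree and bounded norm. By hypercontractivity, $Q(p_1,\dots,p_s)\in L^2$ is a Lipschitz function of the $p_i$ and of the coefficients of $Q$, with a constant independent of the dimension.

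Round the coefficients to a fine grid, and round each $p_i$ to a fine net from Proposition 4.3. This leaves at most $\exp(K(\log2d)^k)$ functions. Stability then gives Theorem 4.1.

For Theorem 3.5, let $\mathcal G$ be given by Theorem 4.1 with tolerance $\min(\varepsilon,a)/10$. Set
$$t_1=\sqrt{\frac{2\log(5/\varepsilon)}{k+1}},\qquad t_2=\sqrt{\frac{2\log(5/a)}{k+1}},$$
so that $t_1+t_2\le r$. Let $\mathcal C$ consist of $\emptyset$, $\mathbb R^d$ and the sets
$$C_g=\{x:\mathbb P(g(Z)\le t_1\mid X=x)\ge1/2\},\qquad g\in\mathcal G.$$
Given a nonempty $A$, take $F=\min\{r,\operatorname{dist}_\infty(\cdot,A)\}$ and its approximation $g$. Since $F=0$ on $A$ and $F=r$ outside $A^r$,
$$\mu(A\setminus C_g)\le2\,\mathbb P(|F(X)-g(Z)|\ge t_1)\le\varepsilon,$$
$$\mu(C_g\setminus A^r)\le2\,\mathbb P(|F(X)-g(Z)|\ge t_2)\le a.\qquad∎$$

### A.5 Proof of Theorem 3.6

**Step 1: the features.** Choose $\omega\in(0,1)$ with $r/(1-\omega)<r'$. For a small constant $c>0$ and $m=\lfloor c\log d\rfloor$, the unit sphere of $\mathbb R^{km}$ has a symmetric $\omega$-net with at most $d/2$ points.

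Put $\eta=1/d$. The vector $X$ consists of a coordinate $X_1$, a block $Z\in\mathbb R^{km}$, and further coordinates
$$X_l=\sqrt{1-\eta^2}\,\langle a_l,Z\rangle+\eta\,\xi_l.$$
Here the $a_l$ run through the net, with repetitions, and $X_1,Z,(\xi_l)$ are independent standard Gaussians. This law is nondegenerate with unit variances.

Let $E$ be the set of $x$ with $|x_l-\sqrt{1-\eta^2}\langle a_l,z\rangle|\le\sqrt\eta$ for all such $l$. Then $\mu(E^c)\le2de^{-d/2}$.

Suppose $x,x'\in E$ differ by at most $r$ in all coordinates but one. Because the net is symmetric, omitting one $a_l$ does not change $\max_l|\langle a_l,z-z'\rangle|$. Hence, for large $d$,
$$|z-z'|\le\frac{r+2\sqrt\eta}{(1-\omega)\sqrt{1-\eta^2}}\le r'.\tag{9}$$

**Step 2: the responses.** Let $Y\in\{-1,1\}$ have conditional mean $\operatorname{sign}(x_1)\lambda(x)$, where $\lambda$ does not depend on $x_1$. Take $\tilde X_1$ to be an independent standard normal, and $T_1=\mathbf 1\{x_1y>0\}$. Then $\varphi_1=\lambda/2$. The response in the theorem is $\lambda\equiv2\delta$, and we denote its data law by $P_*$.

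Choose a smooth, even, compactly supported $\psi:\mathbb R\to[0,1/2]$ that vanishes on $[-t,t]$ and has $\mathbb E\psi(\zeta)=2\delta$. Split $z$ into blocks $z^1,\dots,z^k\in\mathbb R^m$. With $D=m^k$ and $\theta\sim N(0,I_D)$, define
$$u(z)=\frac{z^1}{|z^1|}\otimes\dots\otimes\frac{z^k}{|z^k|},\qquad G_\theta(z)=\langle\theta,u(z)\rangle,$$
with $u=0$ if a block vanishes. Let $P_\theta$ be the data law for $\lambda(x)=\psi(G_\theta(z))\mathbf 1_E(x)$.

**Step 3: under $P_\theta$, many balls are entirely null.** With probability tending to one over $(\theta,Z)$, three facts hold:

- Each $|Z^i|$ equals $(1+o(1))\sqrt m$.
- Contracting $\theta$ with all normalized blocks except one gives a vector of norm $(1+o(1))\sqrt m$. Indeed, this vector is standard Gaussian given $Z$.
- The multilinear form $\theta$ is bounded by $K\sqrt m$ on unit vectors, by the usual net argument.

A displacement $v$ with $|v|\le r'$ moves the $i$th normalized block by at most $(1+o(1))|v^i|/\sqrt m$. Expanding the multilinear form gives, uniformly in $v$,
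$$|G_\theta(Z+v)-G_\theta(Z)|\le(1+o(1))\sum_i|v^i|+O(m^{-1/2})\le r'\sqrt k+o(1).$$

Suppose that $x\in E$ and that $|G_\theta|\le t$ within distance $r'$ of $z$. By (9), $\lambda$ vanishes on every axis-parallel line meeting $B(x,r)$. So all $d$ features belong to $\mathcal H_0^r(x)$. Since $G_\theta(Z)$ is standard normal, this fails at $X^0$ with probability at most $\mathbb P(|\zeta|>t-r'\sqrt k)+o(1)$.

At a point where all features are null, any nonempty selection has FDP one. Therefore (1) implies
$$\mathbb E_\theta P_\theta(1\in\hat S(X^0))\le q+\mathbb P(|\zeta|>t-r'\sqrt k)+o(1).\tag{10}$$

**Step 4: the mixture is indistinguishable from $P_*$.** Deleting $\mathbf 1_E$ from $\lambda$ changes the data law by at most $2nde^{-d/2}=o(1)$ in total variation, so we delete it. Put $\bar\psi=\psi-2\delta$ and
$$\Lambda(\theta,\theta')=\mathbb E_Z\big[\bar\psi(G_\theta(Z))\,\bar\psi(G_{\theta'}(Z))\big].$$
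For independent $\theta,\theta'$, expanding the squared likelihood ratio gives
$$1+\chi^2(\mathbb E_\theta P_\theta\,\|\,P_*)=\mathbb E\Big(1+\frac{\Lambda}{1-4\delta^2}\Big)^n\le\mathbb E\exp\Big(\frac{n\Lambda}{1-4\delta^2}\Big).\tag{11}$$

We have $\mathbb E\Lambda=0$. Since $\mathbb E[uu^\top]=I_D/D$, the Hessian of $\Lambda$ has operator norm at most $K/D$. So $|\nabla\Lambda|$ is $K/D$-Lipschitz.

Let $\varrho=\langle u(Z),u(Z')\rangle$ for an independent copy $Z'$. Given $\varrho$, let $\zeta,\zeta'$ be standard normals with correlation $\varrho$. Then
$$\mathbb E|\nabla\Lambda|^2=2\,\mathbb E\Big[\varrho\;\mathbb E[\bar\psi'(\zeta)\bar\psi'(\zeta')\mid\varrho]\;\mathbb E[\bar\psi(\zeta)\bar\psi(\zeta')\mid\varrho]\Big].$$
The function $\bar\psi'$ is odd, and $\bar\psi$ is even with mean zero. Their Hermite expansions bound the two inner expectations in absolute value by $K|\varrho|$ and $K\varrho^2$. Thus
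$$\mathbb E|\nabla\Lambda|^2\le K\,\mathbb E\varrho^4\le K(3/m^2)^k\le K/D^2.$$

Gaussian concentration now gives $\mathbb E\exp(c'D^2|\nabla\Lambda|^2)\le2$ for a constant $c'>0$. The Maurey–Pisier inequality (Pisier, 1986) states that, for a centered Lipschitz function of a standard Gaussian vector,
$$\mathbb Ee^{s\Lambda}\le\mathbb E\exp(\pi^2s^2|\nabla\Lambda|^2/8).$$
Since $n=o(D)$, Jensen's inequality bounds (11) by $2^{Kn^2/D^2}=1+o(1)$. The total variation distance therefore tends to zero, and (10) also holds under $P_*$. ∎

### A.6 Proof of Proposition 3.2

(i) Let $E$ be the union of the axis-parallel lines meeting $B(x,r)$. Then $\mu(E)\le d\,\mathbb P(|\zeta|\le r)^{d-1}$. Replace the law of $Y|X$ on $E$ by one fixed distribution. All features become $r$-local nulls at $x$, so $\mathbb P(\hat S(x)\neq\emptyset)\le q$ under the modified law. The two data laws differ by at most $n\mu(E)$ in total variation.

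(ii) Use the responses and score of Step 2 in Appendix A.5, with $x_1-\log2$ in place of $x_1$ and an independent exponential knockoff. Again let $P_*$ correspond to $\lambda\equiv2\delta$.

For comparison, let $\lambda(x)=b_{L(x)}/2$, where $L(x)=\arg\max_{l\ge2}x_l$ and the $b_l$ are independent Bernoulli$(4\delta)$. When the $n$ observed values of $L$ are distinct, the responses have the same conditional law under this mixture as under $P_*$. So the total variation distance is at most $n^2/d$.

Under the mixture, $1\in\mathcal H_0^r(x)$ unless $b_l=1$ for some $l\ge2$ with $x_l\ge x_{L(x)}-2r$. The expected number of indices $l$ in this range is at most $e^{2r}$, because $\mathbb P(X_l\ge s-2r)\le e^{2r}\mathbb P(X_l\ge s)$ for all $s$. Hence
$$P_*(\hat S(X^0)=\{1\})\le q+4\delta e^{2r}+n^2/d.$$
Under $P_*$, any selection containing another feature has FDP at least $1/2$, so it occurs with probability at most $2q$. Adding the two bounds completes the proof. ∎
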